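# Planning in two-action MDPs with a perfect policy: the rate $1/\epsilon$ ends at discount $2-\sqrt3$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online planning with a generative model in discounted Markov decision processes that have a *perfect policy*, one that earns the maximal reward at every step. No gap between policies is assumed. For two actions, we find the exact discount factor at which the rate $1/\epsilon$ is lost. If $\gamma<2-\sqrt3$, then $O(1/\epsilon)$ calls suffice to find an $\epsilon$-optimal action, whatever the number of next states. If $\gamma>2-\sqrt3$ and the number of next states is a large enough constant, every planner needs $\Omega(\epsilon^{-1-c})$ calls in the worst case, for some $c=c(\gamma)>0$, even if it knows the transition probabilities. With deterministic transitions the threshold is $1/2$. For $K$ actions, we locate the threshold between $1/(240K)$ and $1/K$.

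## 1 Introduction

### 1.1 Problem formulation

A *Markov decision process* (MDP) is given here by a countable state space, $K\ge2$ actions per state, random rewards in $[0,1]$, and a discount factor $\gamma\in(0,1)$. Each state-action pair has at most $N$ possible next states, where $N=\infty$ is allowed. One call to the *generative model* at a pair $(x,u)$ returns an independent sample of the reward and the next state.

A planner starts from a state $x_0$ and must output an action that is $\epsilon$-optimal there. This means that playing it, and acting optimally afterwards, loses at most $\epsilon$ in expected discounted reward. Throughout, $\epsilon\le1$.

A policy is *perfect* if, started at $x_0$, it almost surely receives reward 1 at every step. Safety problems in which failure can always be avoided have this form. Let $n^*(\epsilon)=n^*(\epsilon;\gamma,K,N)$ be the smallest budget of calls with which some planner succeeds with probability at least $2/3$ in every MDP that has a perfect policy. Define $n_H^*(\epsilon)$ in the same way for the undiscounted sum of the first $H$ rewards.

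### 1.2 Related work

Szörényi, Kedenburg and Munos [1] bound the sample complexity of their algorithm StOP by $(1/\epsilon)^{2+\log\kappa/\log(1/\gamma)+o(1)}$, where $\kappa\le KN$ is a local branching factor. Their example of a highly structured problem is an MDP with a perfect policy in which deviations earn less than 1. Having a substantial gap in mind, they argue that the complexity then approaches $\epsilon^{-2}$. We ask how far this can be improved when the perfect policy is the only structure assumed.

For general MDPs, TrailBlazer [2] lowered the worst-case exponent to $\max\{2,\log(KN)/\log(1/\gamma)\}$. Multilevel methods [3] give polynomial bounds independent of $N$, improving on sparse sampling [4]. Belomestny [5] determines the exponent up to constant factors for value estimation in a class of Lipschitz MDPs. None of these guarantees goes below $\epsilon^{-2}$ for stochastic problems. The lower bounds of [4, 5], and the open-loop bound of [6], do not exploit random transitions.

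To show that an action is not perfect, one exhibits either a reward below 1 or a next state at which no action is perfect. The same recursion appears in constrained MDPs [7]. It makes our problem a property-testing counterpart of AND–OR tree evaluation, whose randomized complexity on uniform trees was found by Saks and Wigderson [8]. Testers for general read-once AND/OR formulas, with quasi-polynomial cost, are given in [9].

Our algorithm uses a Bernoulli race [10, 11]. In the lower bound, the child-by-child accounting of Hellinger distance resembles the analysis of coin mixtures in [12], and the log-uniform prior is the usual device for hiding a scale.

### 1.3 The main results of the paper

Let $B:=2+\sqrt3$, so that $1/B=2-\sqrt3\approx0.268$. For two-action MDPs with a perfect policy we prove

$$
n^*(\epsilon)=\begin{cases}O(1/\epsilon)&\text{if }\gamma<1/B,\text{ for every }N,\\[2pt] \Omega(1/\epsilon^{1+c})&\text{if }\gamma>1/B,\text{ for some finite }N=N(\gamma)\text{ and }c=c(\gamma)>0.\end{cases}\tag{1}
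$$

The main contribution is the lower bound. It holds for all adaptive planners with two-sided error. Locating the threshold requires an argument that loses an arbitrarily small factor at each level of the planning tree.

The following cases, all under the perfect-policy assumption, put (1) in context.

- **Finite horizon.** For two actions, $n_H^*(\epsilon)$ equals $B^H/\epsilon$ up to absolute constants, provided $N$ and $1/\epsilon$ are large enough in terms of $H$. Each additional decision thus multiplies the cost by $2+\sqrt3$.
- **Deterministic transitions.** For $N=1$ the threshold is $1/K$. So for two actions and $2-\sqrt3<\gamma<1/2$, random transitions make planning polynomially harder, even when their probabilities are known.
- **Above the threshold.** For two actions the exponent is at most $\log B/\log(1/\gamma)$. Since $B<4$, this is smaller than the worst-case exponents of [1, 2] for every $N\ge2$.
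- **More actions.** The rate $1/\epsilon$ holds for every $N$ if $\gamma<1/(240K)$, and fails if $\gamma>1/K$.

### 1.4 The structure of the paper

Section 2 gives the algorithm. Section 3 states the theorems and constructs the hard MDPs. Section 4 covers running time, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 `Probe`: planning by refutation

### 2.1 Losses and combining rules

Define the $h$-step *loss* by $D_0=0$ and

$$D_h(x,u)=\mathbb E\big[1-r+\gamma\min_{u'}D_{h-1}(x',u')\big],$$

where $(r,x')$ is a sample at $(x,u)$. When a perfect policy exists, the suboptimality of $u$ at $x_0$ is $\lim_hD_h(x_0,u)$.

The algorithm represents a loss by a coin whose probability of heads is at least proportional to it. Sampling $x'$ takes care of the expectation. The minimum needs a separate device.

An *$(\alpha,m)$-rule* receives $K$ coins with unknown head probabilities $\pi_1,\dots,\pi_K$ and makes at most $m$ flips in expectation. It outputs heads with probability at least $\alpha\min_j\pi_j$, and it never outputs heads if some $\pi_j=0$. We assume $\alpha<1$ and $m\ge2$.

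For two coins we use the following *race*.

1. Flip a uniformly chosen coin once. On tails, output tails.
2. Otherwise keep flipping until another head appears. For each flip, use the same coin as in step 1 with probability $1/(1+\sqrt3)$, and the other coin with the remaining probability.
3. Output heads if and only if the two heads came from different coins.

### 2.2 The algorithm

Fix an $(\alpha,m)$-rule. Let $\theta:=\min\{1,\gamma/\alpha\}$ and $a_h:=(1-\alpha)(\theta\alpha/\gamma)^h$.

**Algorithm 1** $\mathtt{Probe}_h(x,u)$

1. If $h=0$, return tails.
2. Sample $(r,x')$ at $(x,u)$. If $r<1$, return heads.
3. With probability $1-\theta$, return tails.
4. Apply the rule to the $K$ coins $\mathtt{Probe}_{h-1}(x',\cdot)$ and return its output.

The planner takes the least $h$ with $\gamma^h/(1-\gamma)\le\epsilon/2$. In the undiscounted problem it takes $h=H$ and $\gamma=1$. It probes each action at $x_0$ a total of $\lceil2\ln(6K)/(a_h\epsilon)\rceil$ times, and returns an action that never showed heads.

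## 3 Analysis

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\gamma$ and $K$. The upper bounds are uniform in $N$.

**Theorem 1.** *Consider two-action MDPs with a perfect policy.*

*(a) For every $N\le\infty$,*
$$n^*(\epsilon)=\begin{cases}O(\epsilon^{-1}),&\gamma<1/B,\\ O(\epsilon^{-1}\log(2/\epsilon)),&\gamma=1/B,\\ O(\epsilon^{-\log B/\log(1/\gamma)}),&\gamma>1/B.\end{cases}$$

*(b) For every $\gamma>1/B$ there are $N<\infty$ and $c>0$ with $n^*(\epsilon)=\Omega(\epsilon^{-1-c})$. This holds even for known transitions and deterministic rewards.*

**Theorem 2.** *There is an absolute constant $C$ such that, for two-action MDPs with a perfect policy, $n_H^*(\epsilon)\le CB^H/\epsilon$ for all $H$, $N$ and $\epsilon$. For every $H\ge2$ there is a finite $N$ such that $n_H^*(\epsilon)\ge B^H/(C\epsilon)$ for all sufficiently small $\epsilon$.*

**Theorem 3.** *For $K$-action MDPs with a perfect policy, Theorem 1(a) holds with $240K$ in place of $B$. For every $N\ge1$,*
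$$n^*(\epsilon)=\Omega\big(\epsilon^{-\max\{1,\ \log K/\log(1/\gamma)\}}\big).$$
*For $N=1$ and $\gamma<1/K$, $n^*(\epsilon)=O(1/\epsilon)$.*

We now construct the hard instances for Theorems 1 and 2. Given $L\ge4$ and $\xi\in(0,1/2]$, let $\nu(dv)=dv/(Lv)$ on $[1,e^L]$, and put $\bar v:=L/(1-e^{-L})$. Define two priors on pairs of *rates* $\mathbf v=(v_1,v_2)$.

- Under $\mu_0$, the pair is $(0,0)$ with probability $\xi$. Otherwise it is $(v,0)$ or $(0,v)$, equally likely, with $v\sim\nu$.
- Under $\mu_1$, the pair is $(v,v)$, where $v$ has law $(\bar v/v)\,\nu(dv)$. This law has mean $\bar v$.

Fix $\eta\in(0,1]$ and a small $\rho>0$. Random trees of *type* $\sigma\in\{0,1\}$ are defined by induction on their height.

- A tree of height 0 is a leaf. Both actions pay a Bernoulli reward of mean $1-\sigma\eta$ and lead to an absorbing state that pays 1.
- The root of a tree of height $h+1$ draws $\mathbf v\sim\mu_\sigma$. Action $j$ pays 1 and moves to a uniformly chosen one of its own $N$ children. Given $\mathbf v$, the $2N$ children are independent trees of height $h$. Those of action $j$ have type 1 with probability $\rho v_j$.

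Trees of type 0 have a perfect policy. They are by far the more common, and in most of them one action produces evidence of loss at an unknown rate. After seeing such evidence, a planner does not know how long to wait for evidence against the other action. It has to measure the rate, as step 2 of the race does. The next proposition shows that no planner does this at a better cost per level.

**Proposition 4.** *For every $b\in(1,B)$ there are $N<\infty$, $z\in(0,1)$ and $g_0>0$ with the following property. Let $h\ge0$, $\eta\in(0,1]$ and $g=g_0\eta z^h$. There is a family of two-action MDPs with a perfect policy and at most $N$ next states on which accuracy $\epsilon<\gamma^{h+1}g$ requires at least $b^h/(110g)$ calls. This includes $\gamma=1$ with horizon $h+2$. The MDPs share the same transitions, and their rewards are deterministic if $\eta=1$.*

The bound persists if, as in the example of [1], all rewards after a deviation must have mean below 1. Unfold each MDP into a tree and fix one perfect policy. Replace each reward outside it by 0 with a tiny probability. Losses can only increase, and the law of a run of bounded length changes arbitrarily little.

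## 4 Efficiency

For fixed $K$, the running time of the planner is proportional to its number of calls. It stores only a recursion stack of depth $h$, and it never tests two states for equality.

## 5 Concluding remarks

A perfect policy allows the rate $\epsilon^{-2}$ to be improved to $\epsilon^{-1}$, with no gap assumption and no dependence on $N$. For two actions this is possible below $\gamma=2-\sqrt3$ and impossible above it. The lower bound is a worst-case statement, so it does not conflict with the instance-dependent theorem of [1].

We have not determined the exponent above the threshold, and our proof gives only a small $c$ and a large $N$. Also open are the need for the logarithm at $\gamma=1/B$, and the exact threshold for a fixed $N\ge2$ or for $K\ge3$.

## A Hellinger bounds

For discrete laws, let $\mathsf d^2(P,P')=\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{P'(\omega)}\big)^2$. The function $\mathsf d$ is a metric and $\mathsf d^2$ is jointly convex. We use the standard inequalities

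$$\tfrac12\mathsf d^2\le\mathrm{TV}\le\mathsf d,\qquad \mathsf d^2\le\mathrm{KL}\le\chi^2.$$

For $0\le f\le f_{\max}$, the triangle inequality in $\ell^2$ gives

$$\big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{P'}f}\big|\le\sqrt{f_{\max}}\;\mathsf d(P,P').\tag{2}$$

## B Proof of the upper bounds (Theorems 1 and 2)

**Lemma 5.** *The race is an $(\alpha,m)$-rule with $\alpha=\sqrt3/(1+\sqrt3)$ and $m=(3+\sqrt3)/2$. In particular, $m/\alpha=B$.*

*Proof.* Write $s=\sqrt3$. The case $\pi_1=\pi_2=0$ is trivial. Otherwise, the probability of output heads is

$$\frac12\left(\frac{s\pi_1\pi_2}{\pi_1+s\pi_2}+\frac{s\pi_1\pi_2}{\pi_2+s\pi_1}\right).$$

This vanishes if either $\pi_j$ does. It is nondecreasing in each $\pi_j$, so it is at least $\frac s{1+s}\min_j\pi_j$. The expected number of flips is

$$1+\frac{1+s}2\left(\frac{\pi_1}{\pi_1+s\pi_2}+\frac{\pi_2}{\pi_2+s\pi_1}\right)\le1+\frac{1+s}2.\qquad\square$$

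**Lemma 6.** *Any $(\alpha,m)$-rule yields a planner with budget $C\epsilon^{-1}\sum_{j=0}^h(\gamma m/\alpha)^j$, where $h$ is as in Section 2.2 and $C$ depends only on $K$ and $\alpha$.*

*Proof.* By induction, $\mathtt{Probe}_h(x,u)$ never shows heads when $D_h(x,u)=0$. We show, also by induction, that it shows heads with probability at least $a_hD_h(x,u)$.

Condition on $(r,x')$. If $r=1$, the probability is at least
$$\theta\alpha\,a_{h-1}\min_{u'}D_{h-1}(x',u')=a_h\gamma\min_{u'}D_{h-1}(x',u').$$
If $r<1$, the probability is 1, while the conditional loss is at most $\sum_{j<h}\gamma^j$. Since $\theta\alpha\le\min\{\alpha,\gamma\}$, we have $a_h\sum_{j<h}\gamma^j\le(1-\alpha)\sum_j\alpha^j=1$. This completes the induction.

An action that is not $\epsilon$-optimal has $D_h(x_0,u)>\epsilon/2$, so it survives its probes with probability at most $1/(6K)$. The first action of a perfect policy always survives.

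By Wald's argument, a probe makes at most $c_h:=\sum_{j<h}(\theta m)^j$ calls in expectation. If $\gamma\le\alpha$, then $(1-\alpha)c_h/a_h=\sum_{j<h}(\gamma m/\alpha)^j$. If $\gamma>\alpha$, then $(1-\alpha)c_h/a_h\le(\gamma m/\alpha)^h$, because $m\ge2$. Stopping the planner at six times the resulting bound on its expected cost adds at most $1/6$ to the failure probability. $\square$

Together, Lemmas 5 and 6 give the upper bound of Theorem 2. Since $\gamma^h=\Theta(\epsilon)$ in the discounted case, they also give Theorem 1(a).

## C Proof of the lower bounds (Theorems 1 and 2)

We first bound what can be achieved in an idealized game that models one node. We then show that real nodes behave almost like this game, uniformly in their height.

### C.1 A game with two Poisson sources

Two sources have unknown rates $\mathbf v$. In each of boundedly many rounds, a player chooses a source $j$ and a duration $\Delta\in[0,1]$, and observes an independent Poisson count of mean $v_j\Delta$. Let $t$ be the total duration. Let $W$ be the event that both sources have shown a positive count. Write $\bar P_{\mathbf v}$ for the law of the play, and $\bar P_\mu$ for its mixture over a prior $\mu$.

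**Lemma 7.** *For every $\beta\in(0,B)$ there are $L\ge4$ and $\xi\in(0,1/2]$ such that every strategy satisfies*
$$\beta\,\bar P_{\mu_1}(W)\le\bar v\,\bar E_{\mu_0}t.$$

*Proof.* By linearity we may assume that the strategy is deterministic. Let $t_0$ be its total duration when all counts are zero. Fix $\Lambda\in(2\beta,2B)$, and note that $\Lambda<8$.

*Step 1: a hybrid law.* For $v>0$, define $\tilde P_v$ as follows. Both sources have rate $v$ until the first positive count. After that round, the other source is switched off.

Let $F_j$ be the event that the first positive count comes from source $j$, and let $F=F_1\cup F_2$. On $F$, let $n\ge1$ be the total count, let $T$ be the time spent on the other source after the switch, and let $S=t-T$. A transcript $\omega\in F$ has probability
$$\tilde P_v(\omega)=w(\omega)v^ne^{-vS},$$
where $w$ does not depend on $v$. Its probability under $\bar P_{(v,v)}$ has the additional factor $e^{-vT}$, and the two laws give $F$ the same probability. Hence

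$$\bar P_{(v,v)}(W)=\tilde E_v[1-e^{-vT};F].\tag{3}$$

A union bound along the all-zero play also gives

$$\tilde P_v(F)\le vt_0.\tag{4}$$

*Step 2: the cost.* Under $\bar P_{(v,0)}$, split $t$ into three parts.

- The time on source 1 has mean equal to the expected total count divided by $v$.
- The time on source 2 after the first positive count is $T$ on $F_1$.
- The remaining time on source 2 has mean at least $\tilde P_v(F_2)/v$. Indeed, each round of the all-zero play is at least as likely to be reached under $\bar P_{(v,0)}$ as under $\tilde P_v$. Under $\tilde P_v$, it gives a positive count with conditional probability at most $v\Delta$.

Since $\tilde P_v\le\bar P_{(v,0)}$ on $F_1$, we obtain
$$\bar E_{(v,0)}t\ge\tilde E_v[n/v+T;F_1]+\tilde P_v(F_2)/v.$$
Adding the symmetric inequality yields

$$\bar E_{(v,0)}t+\bar E_{(0,v)}t\ge\tilde E_v[(n+1)/v+T;F].\tag{5}$$

Put $\phi_n(x)=\Lambda(1-e^{-x})-x-(n+1)$ and
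$$I(\omega)=\int_1^{e^L}v^{n-2}e^{-vS}\phi_n(vT)\,dv.$$
By (3) and (5),

$$\int_1^{e^L}\Big(\frac\Lambda v\bar P_{(v,v)}(W)-\bar E_{(v,0)}t-\bar E_{(0,v)}t\Big)\frac{dv}v\le\sum_{\omega\in F}w(\omega)I(\omega).\tag{6}$$

*Step 3: the right side of (6) is at most $C_\Lambda t_0$, with $C_\Lambda$ independent of $L$.* Choose $R>1$ such that
$$\int_{1/R}^Rx^ie^{-x}dx\ge\frac\Lambda{2B}\,i!\qquad(0\le i\le5).$$
We cover the transcripts by five classes, and bound the sum of the positive terms in each.

(i) *$n\ge7$.* Here $\phi_n<0$, so $I\le0$.

(ii) *$n=1$.* We have $\phi_1\le8$, and $\phi_1(x)>0$ only for $x\in[1/4,8]$. Thus $I\le8\ln32$. Letting $v\to0$ in (4) shows that the weights $w$ of this class sum to at most $t_0$.

(iii) *$2\le n\le6$ and $Re^{-L}\le S\le1/R$.* The range of $vS$ contains $[1/R,R]$. With $y=1+T/S$, the choice of $R$ gives

$$
\begin{aligned}
I&\le\frac\Lambda{2B}\int_0^\infty v^{n-2}e^{-vS}\big[2B(1-e^{-vT})-vT-(n+1)\big]dv\\
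&=\frac\Lambda{2B}\,\frac{(n-2)!}{S^{n-1}}\Big[2B-2-\big(2By^{1-n}+(n-1)y\big)\Big].
\end{aligned}
$$

By the AM–GM inequality, the last bracket is at most $2B-2-n(2B)^{1/n}$. For $n=2$ this is zero, because $2B=(1+\sqrt3)^2$. This identity is what determines $B$. For $n\ge3$ it is negative, since $n(2B)^{1/n}$ is increasing there and $3(2B)^{1/3}>5.8>2B-2$. So $I\le0$.

For each of the two remaining classes, let $f(v)=\sum w(\omega)v^{n-1}e^{-vS}$, summed over the class. Then $f\le t_0$ by (4), and the class contributes at most $8\int_1^{e^L}f(v)\,dv/v$.

(iv) *$2\le n\le6$ and $S<Re^{-L}$.* For $v\le v_*:=e^L/R$ we have $f(v)\le e(v/v_*)f(v_*)$. The integral is at most $(e+\ln R)t_0$.

(v) *$2\le n\le6$ and $S>1/R$.* For $x\ge1$ we have $f(xR)\le x^5e^{1-x}f(R)$. The integral is at most $(24e+\ln R)t_0$.

*Step 4.* Choose $\xi\in(0,1/2]$ with $(1-\xi)\Lambda\ge2\beta$, and then $L\ge\max\{4,C_\Lambda/(2\xi)\}$. Dividing (6) by $L$ gives

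$$\frac\Lambda{\bar v}\bar P_{\mu_1}(W)\le\int\big(\bar E_{(v,0)}t+\bar E_{(0,v)}t\big)\,\nu(dv)+2\xi t_0\le\frac2{1-\xi}\bar E_{\mu_0}t.\qquad\square$$

### C.2 From trees to Poisson sources

Fix $b\in(1,B)$. Choose $\tau\in(0,1/25]$ with $\beta:=b/(1-\tau)<B$, and choose $\beta'\in(\beta,B)$. Take $L$ and $\xi$ from Lemma 7 applied to $\beta'$. Set
$$M:=16\bar v,\qquad A:=4e^L/\xi+4.$$
We always assume $\rho e^LM\le1/2$. Below, $C$ denotes constants that depend only on $L$ and $\xi$.

Only calls at leaves carry information. We call them *queries*, and allow them at any leaf. Strategies may be randomized, and they make a bounded number $Q$ of queries.

We help the planner by letting an *oracle* add information to the rewards it returns. In particular, the oracle may *open* a tree, by announcing the types of all its nodes, root included. An opened tree receives no further queries, since the planner can simulate them.

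For a transcript $\omega$ of one tree, let $P_\sigma(\omega)$ be the probability of its answers, given its queries, when the tree has type $\sigma$. Let $\ell(\omega)=P_1(\omega)/P_0(\omega)$. For a fixed strategy, $P_\sigma$ also denotes the law of the final transcript. The likelihood ratio of these laws is again $\ell$.

Call an oracle *$\lambda$-slow* if

1. $P_1(\omega)\le MP_0(\omega)$ whenever the tree is still unopened after $\omega$;
2. every strategy has $P_1(\text{open})\le\lambda E_0Q$;
3. every strategy has $\mathsf d^2(P_0,P_1)\le A\lambda E_0Q$.

At a leaf, open at the first zero reward. This oracle is $\eta$-slow, because unopened transcripts have $\ell\le1$, and $\mathrm{TV}(P_0,P_1)=P_1(\text{open})\le\eta E_0Q$.

Now consider a node with rates $\mathbf v\in[0,e^L]^2$ whose children each have their own $\lambda$-slow oracle. Let $P_{\mathbf v}$ be the law of the combined transcript.

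Suppose the next query goes to a child of action $j$, with current transcript $\omega$ and ratio $\ell\le M$. An answer $y$ is a *hit* if it opens this child and shows that it has type 1. Put

$$q=\sum_{y\text{ hit}}\frac{P_1(\omega y)}{P_0(\omega)}\le M.$$

For the other possible answers, put $p(y)=P_0(\omega y)/P_0(\omega)$ and $\ell_y=\ell(\omega y)$. By property 1, these have $p(y)>0$ and $\ell_y\le M$. Moreover, $\sum_yp(y)=1$ and $\sum_yp(y)\ell_y=\ell-q$.

With $a=\rho v_j$ and $Z=1-a+a\ell$, the conditional law of the answer under $P_{\mathbf v}$ is

$$\Pr(\text{hit})=\frac{aq}Z,\qquad\Pr(y)=p(y)\Big(1+\frac{a(\ell_y-\ell)}Z\Big).\tag{7}$$

Given a hit, the law of the answer does not depend on $\mathbf v$. Define the *ideal law* $\bar P_{\mathbf v}$ by keeping that conditional law and replacing (7) with

$$\Pr(\text{hit})=1-e^{-aq},\qquad\Pr(y)=p(y)e^{-aq}.\tag{8}$$

Assign the query the *duration* $\rho q\le1$, and let $t$ be the sum of the durations. A player of the Poisson game can generate (8) without knowing $\mathbf v$. The player watches source $j$ for time $\rho q$, declares a hit if the count is positive, and draws the answer accordingly. Hence Lemma 7 applies to the ideal law, with $W$ the event that both actions have had a hit.

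**Lemma 8.** *For every strategy and every $\mathbf v\in[0,e^L]^2$,*
$$E_{\mathbf v}t\le(1+C\rho)\,\rho\lambda E_{\mathbf v}Q,\qquad\mathsf d^2(P_{\mathbf v},\bar P_{\mathbf v})\le C\rho^2\lambda E_{\mathbf v}Q.$$

*Proof.* For one query, let $s=\sum_yp(y)(\ell_y-\ell)^2$. We have $|Z-1|\le aM\le1/2$ and $aq\le1/2$. In the $\chi^2$ divergence of (7) from (8), the non-hits contribute at most $4a^2(q^2+4s)$.

The hit probabilities differ by at most $3a^2qM$, and $1-e^{-aq}\ge aq/2$. So the hits contribute at most $18a^3qM^2$. The chain rule for KL now gives

$$\mathsf d^2(P_{\mathbf v},\bar P_{\mathbf v})\le C\rho^2E_{\mathbf v}\sum_{\text{queries}}(q+s).\tag{9}$$

Fix a child $i$. Let $Q_i$ be its number of queries, and let $\sum^{(i)}$ sum over them. For fixed $\mathbf v$ the children are independent. The strategy and all the other children therefore form a randomized strategy for child $i$. Let $P_0,P_1$ refer to this strategy. Property 2 gives

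$$E_0\sum\nolimits^{(i)}q=P_1(\text{open})\le\lambda E_0Q_i.$$

Under $P_0$, one query changes $(\ell-1)^2$ by $s-2(\ell-1)q$ in conditional expectation. Also $(\ell-1)^2\le4M(\sqrt\ell-1)^2$ for $\ell\le M$. By properties 2 and 3,

$$E_0\sum\nolimits^{(i)}s\le4M\,\mathsf d^2(P_0,P_1)+2M\,P_1(\text{open})\le C\lambda E_0Q_i.$$

Each query is made at an unopened transcript of child $i$. The probability of that transcript under $P_{\mathbf v}$ is $Z$ times its probability under $P_0$, and $|Z-1|\le C\rho$. So the bounds on both sums hold with $E_{\mathbf v}$ in place of $E_0$, at the price of a factor $1+C\rho$. Sum over $i$ and use (9). $\square$

### C.3 The induction

**Lemma 9.** *For all sufficiently small $\rho$, the following holds for all $h,N,\eta,\lambda$. If trees of height $h$ have a $\lambda$-slow oracle, then trees of height $h+1$ have a $(\rho\bar v\lambda/\beta)$-slow oracle.*

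*Proof.* Choose $t_{\max}\ge1$ with $\bar v/\beta'+M/t_{\max}<\bar v/\beta$. The new oracle passes on the answers of the children's oracles. It opens the whole tree as soon as the combined transcript satisfies

$$P_{\mu_1}(\omega)>MP_{\mu_0}(\omega)\qquad\text{or}\qquad t\ge t_{\max}.$$

Property 1 holds by construction.

Fix a strategy, stopped at the opening, and for now omit the final announcement from the transcript. Put $k=\rho\lambda E_{\mu_0}Q$. We write $o(1)$ for quantities that tend to zero with $\rho$, uniformly in $h,N,\eta,\lambda$ and the strategy.

Queries and their durations are determined at unopened transcripts. Hence $E_{\mu_1}Q\le ME_{\mu_0}Q$ and $E_{\mu_1}t\le ME_{\mu_0}t$. Lemma 8 and convexity give

$$E_{\mu_0}t\le(1+o(1))k,\qquad\mathsf d^2(P_{\mu_\sigma},\bar P_{\mu_\sigma})\le o(1)k\quad(\sigma=0,1).\tag{10}$$

Since $t\le t_{\max}+1$, inequality (2) also yields $\bar E_{\mu_0}t\le(1+o(1))k$.

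*Property 2.* We cover the event of opening by three events. First, Lemma 7, (2) and (10) give
$$P_{\mu_1}(W)\le(\bar v/\beta'+o(1))k.$$
Second, by Markov's inequality,
$$P_{\mu_1}(t\ge t_{\max})\le(M/t_{\max}+o(1))k.$$

Third, let $G$ be the event that the likelihood ratio exceeds $M$ and $W$ fails. Then $P_{\mu_0}(G)\le P_{\mu_1}(G)/M$. On a transcript with no hit for action 2, (8) shows that $\bar P_{(v,v)}\le\bar P_{(v,0)}$, and symmetrically for action 1. Comparing the priors, we get
$$\bar P_{\mu_1}(G)\le4\bar v\,\bar P_{\mu_0}(G)=\tfrac M4\bar P_{\mu_0}(G).$$
Two applications of (2) give
$$\sqrt{P_{\mu_1}(G)}\le\sqrt{\tfrac M4P_{\mu_0}(G)}+o(1)\sqrt k\le\tfrac12\sqrt{P_{\mu_1}(G)}+o(1)\sqrt k.$$
So $P_{\mu_1}(G)\le o(1)k$. For small $\rho$, the three bounds sum to at most $k^+:=\bar vk/\beta$. This is property 2.

*Property 3.* By (8), $\bar P_{\mathbf v}\ge e^{-t\max_jv_j}\bar P_{(0,0)}$. Therefore

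$$\mathrm{TV}(\bar P_{\mathbf v},\bar P_{(0,0)})\le(\max_jv_j)\,\bar E_{(0,0)}t.\tag{11}$$

Since $\bar E_{(0,0)}t\le\bar E_{\mu_0}t/\xi$, we get $\mathsf d^2(\bar P_{\mu_0},\bar P_{\mu_1})\le(4e^L/\xi+o(1))k$. By (10), a bound of the same form holds for $\mathsf d^2(P_{\mu_0},P_{\mu_1})$.

Restoring the final announcement increases $\mathsf d^2$ by at most
$$P_{\mu_0}(\text{open})+P_{\mu_1}(\text{open})\le2P_{\mu_1}(\text{open})+E_{\mu_0}t/t_{\max}.$$
We have $k\le k^+$, because $\bar v\ge4>\beta$. The total is thus at most $(4e^L/\xi+3+o(1))k^+$, which is at most $Ak^+$ for small $\rho$. $\square$

Fix such a $\rho$, small enough also that $C\rho\le1$ in Lemma 8. For every $N$, trees of height $h$ then have a $\lambda_h$-slow oracle, where
$$\lambda_h=\eta(\rho\bar v/\beta)^h.$$

### C.4 Losses and the final reduction

The undiscounted loss of a leaf of type $\sigma$ is $\sigma\eta$. The loss of a taller tree is the minimum, over its two actions, of the average loss of their children. Trees of type 0 have loss zero. Let $z=(1-\tau)\rho\bar v<1$.

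**Lemma 10.** *There is a finite $N$, independent of $h$ and $\eta$, with the following property. For an action of rate $v\in[1,e^L]$ whose children have height $h$, their average loss is at least $(1-\tau)\rho v\,\eta z^h$ with probability at least $1-\tau/4$.*

*Proof.* Give a type-1 tree with rates $(v',v')$ the *weight* $v'/\bar v$, and give a type-1 leaf the weight 1. Weights have mean 1 and are at most $e^L$. Call a type-1 tree of height $h$ *good* if its loss is at least $\eta z^h$ times its weight. We show by induction that, given its weight, it is good with probability at least $1-\tau/2$. Leaves of type 1 are always good.

Assume this at height $h$. Score each child of the action by its weight if it has type 1 and is good, and by zero otherwise. The scores are independent, lie in $[0,e^L]$, and have mean at least $(1-\tau/2)\rho v$. By Hoeffding's inequality, their average is at least $(1-\tau)\rho v$ with probability at least $1-\tau/4$, once $N$ is large in terms of $\tau,\rho,L$. This is the statement of the lemma at height $h$.

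The resulting bound on the average loss equals $\eta z^{h+1}v/\bar v$. A union bound over the two actions completes the induction. $\square$

*Proof of Proposition 4.* Put $g_0=(1-\tau)\rho$. Let $x_0$ have children of height $h$, and rates $(1,0)$ or $(0,1)$ with equal probability. The action of rate 0 starts a perfect policy. By Lemma 10, with probability at least $0.99$ the other action loses at least $\gamma^{h+1}g>\epsilon$.

Suppose a planner has budget $n$ with $k:=\rho\lambda_hn\le1/100$. Give it the children's oracles. Note that $\bar P_{(0,0)}=P_{(0,0)}$. By Lemma 8 and (11),
$$\mathrm{TV}(P_{(1,0)},P_{(0,0)})\le\sqrt k+2k\le0.12,$$
and the same holds for $(0,1)$. The planner therefore finds the action of rate 0 with probability at most $0.62$. It is $\epsilon$-optimal with probability at most $0.63<2/3$, so it fails the requirement on some MDP in the support of the construction. Hence a successful planner needs
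$$n>\frac1{100\rho\lambda_h}=\frac{(1-\tau)b^h}{100g}\ge\frac{b^h}{110g}.\qquad\square$$

*Proof of Theorem 1(b).* Take $b\in(1/\gamma,B)$ and $\eta=1$. For small $\epsilon$, let $h$ be the largest integer with $\gamma^{h+1}g_0z^h>\epsilon$. Then $(\gamma z)^h=\Theta(\epsilon)$, and Proposition 4 gives
$$n^*(\epsilon)=\Omega\big((\gamma b)^h/\epsilon\big)=\Omega(\epsilon^{-1-c}),\qquad c=\frac{\ln(\gamma b)}{\ln(1/(\gamma z))}>0.\qquad\square$$

*Proof of the lower bound in Theorem 2.* Take $h=H-2$, and choose $b\in(1,B)$ with $b^h\ge B^h/2$. For small $\epsilon$, choose $\eta$ so that $g=2\epsilon$. Proposition 4 gives $n_H^*(\epsilon)\ge B^{H-2}/(440\epsilon)$. $\square$

## D More actions and special cases (Theorem 3)

### D.1 A rule for $K$ coins

By Lemma 6, the first claim of Theorem 3 follows from the next lemma.

**Lemma 11.** *There is a $(1/(4K),60)$-rule for $K$ coins.*

*Proof.* Let $k=K-1$, and number the coins $0,\dots,k$ in uniformly random order. Flip coin 0 once, and output tails if it shows tails. Otherwise flip it until its next head, which takes $X_0$ further flips. Draw $U$ uniformly from $[0,1]$, and output tails if $U<1/(2K)$.

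Otherwise put $y=2X_0/(kU)$. Flip coins $1,\dots,k$ in turn, each until its first head. Let $X_j$ be the waiting time of coin $j$, and let $S_j=X_1+\dots+X_j$. While working on coin $j$, give up if the next flip would bring the number of flips in this scan above $jy$. Output heads if the scan is completed, which requires a head from every coin.

*Success probability.* Assume that all $\pi_j>0$, and attach a waiting time to each coin in advance. Given these times and the identity of coin 0, the averages $S_j/j$ form a reverse martingale. By Doob's inequality, they all stay at most $2S_k/k$ with probability at least $1/2$.

On this event the scan succeeds whenever $1/(2K)\le U\le X_0/(X_0+S_k)$. Over the $K$ choices of coin 0, the ratios $X_0/(X_0+S_k)$ sum to 1. The lengths of these intervals therefore sum to at least $1/2$. So the output is heads with probability at least $\min_j\pi_j/(4K)$.

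*Cost.* Coin 0 is flipped at most twice in expectation. The scan uses at most $y\sum_{j=0}^{k-1}\mathbf 1\{S_j\le jy\}$ flips. Integrating over $U$ bounds this by $\frac2k\sum_jX_0f_j(X_0)$, where $f_0=\ln(2K)$ and
$$f_j(x)=\min\{\ln(2K),\ \ln_+(8jx/S_j)\}\qquad(j\ge1).$$

The scan can take place only after an initial head, which has probability $\pi$, the bias of coin 0. Let $X,X'$ be independent geometric variables of parameter $\pi>0$. For nondecreasing $f\ge0$,
$$\mathbb E[\pi Xf(X)]=\mathbb Ef(X+X'-1)\le2\,\mathbb Ef(2X).$$
Using $\ln_+x\le x/e$, we have, for finite $X_0$,
$$f_j(2X_0)\le\ln(2K)\,\mathbf 1\{X_0>S_j\}+\frac{12jX_0}{X_0+S_j}.$$
Terms with $\pi=0$ or $S_j=\infty$ contribute nothing. By exchangeability, the rest have expectation at most $\ln(2K)/(j+1)+12$. The expected number of flips is therefore at most
$$2+\frac4k\big(\ln(2K)(1+\ln k)+12k\big)\le60.\qquad\square$$

### D.2 Deterministic transitions: lower bounds

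Both bounds are standard, and both use $N=1$. First, let one random action at $x_0$ pay 1, let the others pay Bernoulli rewards of mean $1-2\epsilon$, and let all later rewards be 1. A planner with $n$ calls succeeds with probability at most $1/K+2\epsilon n$. So $n\ge1/(12\epsilon)$.

Second, following [4], take a $K$-ary tree and the largest $h$ with $\gamma^h>\epsilon$. One random edge among the $K^{h+1}$ edges at depth $h$ pays 1, and the other edges at that depth pay 0. All remaining rewards are 1. The success probability is at most $1/K+n/K^{h+1}$, so $n=\Omega(\epsilon^{-\log K/\log(1/\gamma)})$.

### D.3 Deterministic transitions: upper bound

Let $N=1$ and $w:=\sqrt{K\gamma}<1$, and take $h$ as in Section 2.2. For an action $u$, consider the tree of action sequences of length $h$ that begin with $u$. It has $K^d$ edges at depth $d$.

In each round, choose a sequence with no marked edge, and draw $d\ge0$ with probability $(1-w)w^d$. If $d<h$, sample the reward on the depth-$d$ edge of the sequence, using at most $d+1$ calls. Mark that edge if the reward is below 1. Reject $u$ when every sequence contains a marked edge. The first action of a perfect policy is never rejected.

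Give each marked edge of depth $d$ the weight $(\gamma/w)^d$. The total weight is at most $\sum_dK^d(\gamma/w)^d=1/(1-w)$. If $u$ is not $\epsilon$-optimal, every sequence has $\sum_{d<h}\gamma^d\Pr(r_d<1)>\epsilon/2$. Each round then adds at least $(1-w)\epsilon/2$ to the weight in expectation.

Such an action is therefore rejected after at most $2/((1-w)^2\epsilon)$ rounds in expectation. A round costs at most $1/(1-w)$ calls in expectation. Run each action for $6K$ times this number of rounds, and return one that was not rejected. Truncating the total cost as in Lemma 6 gives $n^*(\epsilon)=O(1/\epsilon)$, which completes the proof of Theorem 3. $\square$
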